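# Balanced Network Search by Relabeling: Minimum Valid Paths under Arc Deletions or Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Valid paths in balanced networks model the alternating paths of nonbipartite matching. We describe their distances without blossoms: If the lengths are nonnegative and no valid cycle has length zero, the distances form the least arc labeling in which every label is supported by a preceding one and certain undirected level graphs have no cut edge. From this, we extend the theorem of Even and Shiloach from ordinary to valid paths. For $n$ nodes and $m$ arcs of positive integer length, all distances up to $h$ from the source can be maintained deterministically in total time $O(mh\log^3 m)$ under deletions, or in total time $O(mh\,\alpha(m,n))$ under insertions. For dense networks and $h=n$, neither bound can be improved by a polynomial factor unless the online matrix-vector conjecture fails. In networks without valid cycles, reachability can be maintained under deletions in total time $O(m\log^3 m)$.

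**Keywords:** balanced flow networks; skew-symmetric graphs; shortest alternating paths; distance labels; dynamic graph algorithms

**AMS subject classification:** 05C70, 05C85, 90C35

## 1. INTRODUCTION OF THE PROBLEM

Fremuth-Paeger and Jungnickel [7] solve matching problems by a **balanced network search** (BNS), which grows a subnetwork and merges blossoms by disjoint set union (DSU). They identify this merging as the critical step and note that their DSU structure cannot take blossoms apart. They show that the method of Kameda and Munro [18], which does without DSU, can miss an augmenting path, and that breadth first order does not give paths of minimum length. These difficulties have a common origin: Whether a valid path may be continued by an arc depends on the whole path. Hence, distance labels cannot be checked or repaired arc by arc.

For ordinary paths, such a repair is possible. It allows one to maintain all distances up to $h$ under deletions in total time $O(mh)$, as shown by Even and Shiloach [6] and, for weighted digraphs, by King [19]. We prove the same for valid paths, up to a polylogarithmic factor. The reason is that a single undirected condition accounts for all blossoms.

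A **balanced network** $N$ is a digraph with involutions $v\mapsto v'$ and $a\mapsto a'$ without fixed points. If $a$ runs from $a^-$ to $a^+$, then $a'$ runs from $(a^+)'$ to $(a^-)'$. There is a source $s$ and a sink $t=s'$. No arc enters $s$, so none leaves $t$. The lengths satisfy $\ell(a)=\ell(a')\ge0$.

A walk is **valid** if it does not contain both $a$ and $a'$ for any $a$. A **valid cycle** is a nonempty closed valid walk. The **distance** $d(v)$ is the minimum length of a valid walk from $s$ to $v$. If finite, it is attained by a path. All capacities are one, and parallel arcs are allowed. A pair of larger residual capacity in the sense of [7] is represented by two parallel pairs, or by one pair per unit if augmentations are to be performed.

The **underlying graph** is undirected. Its **vertices** are the pairs $[v]=\{v,v'\}$, and its **edges** are the pairs $[a]=\{a,a'\}$, where $[a]$ joins $[a^-]$ and $[a^+]$. Its **root** is $r=[s]$. The other vertices, and the edges not incident with $r$, are **inner**. A **circuit** is a cycle of this graph, possibly a loop. A **cut edge** is an edge on no circuit. (We avoid the word bridge, which has another meaning in [7].) Updates delete or insert whole edges. There are $n$ nodes, and $m\ge n$ bounds the number of arcs which are ever present.

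In a fixed network, minimum valid paths are found by the methods of Micali and Vazirani [21, 26] and of Goldberg and Karzanov [9]. Under insertions, reachability is easy to maintain since a BNS can be resumed (see also [20]). For distances, and for reachability under deletions, we know of no earlier deterministic method which is better than a new search after every update. That takes time of order $m^2$ in total, even for unit lengths.

Related work addresses other questions. Randomized algebraic methods maintain the size of a maximum matching in $O(n^{1.407})$ time per update [5], and approximately maximum matchings can be maintained under deletions [2]. The recent fast matching algorithms [20, 23] are static.

Cut edges have appeared in this subject before. Kotzig showed that a unique perfect matching contains one, and Gabow, Kaplan, and Tarjan [8] combined this fact with dynamic cut edge detection. Cut conditions also describe sums of circuits and of alternating trails [24, 4]. To our knowledge, their use for characterizing distances is new.

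## 2. DISTANCE LABELS

A **labeling** $L$ assigns a value in $[0,\infty]$ to every arc. We put
$$L(s):=0,\qquad L(v):=\min\{L(a):a^+=v\}\quad(v\ne s),$$
$$T[a]:=L(a)+L(a')-\ell(a).$$
For $k<\infty$, the **level graph** $G_k(L)$ consists of all vertices and the edges $e$ with $T(e)\le k$. We call $L$ **admissible** if the following hold:

- **(A1)** Every arc $a$ is **supported**, that is, $L(a)\ge L(a^-)+\ell(a)$.
- **(A2)** No level graph has a cut edge.

Let $D(a)$ be the minimum length of a valid walk from $s$ whose last arc is $a$. Equivalently, $D(a)-\ell(a)$ is the distance of $a^-$ in $N-[a]$. The node labels of $D$ are the distances $d(v)$. We write $\tau$ for the function $T$ of $D$. It is a variant of the tenacity of [21, 26].

Throughout this section, we assume that every valid cycle has positive length. Without this assumption, the labels on an unreachable cycle could support each other.

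**Theorem 2.1.** *If every valid cycle has positive length, then $D$ is admissible, and $D\le L$ for every admissible labeling $L$.*

Choose a unit vector for each vertex $[v]$, and call it and its negative $\chi(v)$ and $\chi(v')$. The **boundary** $\partial[a]:=\chi(a^+)-\chi(a^-)$ is well defined, and we extend it additively to edge sets. We begin with a form of the usual flow decomposition (see [10]).

**Lemma 2.2.** *Let $J$ be an edge set of a skew-symmetric digraph with $\partial J=\chi(y_1)+\dots+\chi(y_{2p})$. Then the $y_i$ can be paired so that $J$ contains, for each pair $y,z$, a possibly empty walk from $y'$ to $z$, and no edge is used twice by these walks.*

*Proof.* Put a token on the head of each arc of $J$, and an extra token on each $y_i'$. Then $v$ and $v'$ carry equally many tokens, and we match these to each other. Start at an extra token. If we are at a token on $v$ whose partner belongs to an arc $b$, then $b'$ starts at $v$. We traverse $b'$ and continue with its token. The process ends when the partner is an extra token. Since tokens are paired once by the matching and at most once by the edges, no edge is repeated. ■

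In particular, an edge set with boundary $\chi(v)-\chi(s)=\chi(v)+\chi(t)$ contains a valid walk from $s$ to $v$.

**Lemma 2.3.** *The labeling $D$ is admissible.*

*Proof.* Condition (A1) is clear. Let $e=[a]$ have finite $\tau(e)$, and put $u=a^-$, $x=(a')^-$. Let $P$ and $Q$ be the edge sets of minimum valid paths in $N-e$ from $s$ to $u$ and to $x$. Then $\tau(e)=\ell(P)+\ell(Q)+\ell(e)$.

Reverse the edges of $P\setminus Q$. The symmetric difference $P\triangle Q$ then has boundary $\chi(x)-\chi(u)$, so it contains a walk $R$ from $u$ to $x$ without repeated edges. In $N$, the set $Q\triangle R$ avoids $e$ and has the same boundary as $P$. Hence, $\ell(Q\triangle R)\ge\ell(P)$, and therefore $\ell(P\triangle R)\le\ell(Q)$.

Now $R$ and $e$ form a closed trail of the underlying graph. It suffices to show that $\tau(f)\le\tau(e)$ for every edge $f$ of $R$. Let $R$ traverse $f$ from $y$ to $z$, with parts $R_1$ before and $R_2$ after $f$. The sets
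$$J_1=P\triangle R_1,\qquad J_2=(P\triangle R_2)\cup\{e\}$$
have the boundaries $\chi(y)-\chi(s)$ and $\chi(z')-\chi(s)$.

If $f\in Q\setminus P$, they avoid $f$, and $y,z'$ are the tails of the two arcs of $f$. Thus, $\tau(f)\le\ell(J_1)+\ell(J_2)+\ell(f)$.

If $f\in P\setminus Q$, the tails are $z$ and $y'$. Both sets contain $f$, and its removal leaves the boundaries $\chi(z)-\chi(s)$ and $\chi(y')-\chi(s)$. Thus, $\tau(f)\le\ell(J_1)+\ell(J_2)-\ell(f)$.

In either case, the bound equals $\ell(P)+\ell(P\triangle R)+\ell(e)\le\tau(e)$. ■

For the converse, we need a stronger statement. Suppose that each arc leaving $s$ is colored red or blue. These arcs correspond to the ends of edges at $r$. A circuit through $r$ is **mixed** if its two ends at $r$ differ in color. An $st$-walk is **mixed** if its first arc and the complement of its last arc differ in color. By passing to the complementary walk, we may choose the color with which a mixed walk begins.

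**Lemma 2.4.** *Let $L$ be admissible.*

(a) *We have $L(v)\ge d(v)$ for every node $v\ne t$.*

(b) *For every coloring, if $G_k(L)$ has a mixed circuit, then $N$ has a mixed valid walk of length at most $k$.*

*Proof.* We use induction on the number of inner vertices plus inner edges. If there are none, (a) is trivial, and (b) is the case of a loop treated below.

*Splitting an edge.* Let $c$ be an arc with $c^-\ne s$ and $L(c)<\infty$. Delete $[c]$. For each $b\in\{c,c'\}$ with $L(b)<\infty$ and $b^+\ne t$, add an arc $\mathrm{new}(b)$ from $s$ to $b^+$ whose length and label are $L(b)$. Add its complement with the label $T[c]$.

Node labels other than $L(t)$ do not change. The new complements are supported because $b'$ was. The new edges have the value $T[c]$, and replacing $[c]$ by them turns a circuit into a closed trail. Hence, the new labeling is admissible. No valid cycle is created.

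We claim that *if (a) and (b) hold for the split network, then $L(c)\ge D(c)$.* First, we find a valid walk from $s$ to $c^-$ in the split network which has length at most $L(c)-\ell(c)$ and avoids $\mathrm{new}(c')$. If $L(c')=\infty$, it is given by (a). Otherwise, color $\mathrm{new}(c')$ red and all other arcs leaving $s$ blue. The red edge lies on a mixed circuit of level $T[c]$. By (b), there is a valid walk of length at most $T[c]$ which ends with the complement of $\mathrm{new}(c')$. Remove this last arc, whose length is $L(c')$.

The only new arc which our walk can contain is $\mathrm{new}(c)$, as its first arc. But then the rest of the walk and $c$ would form a valid cycle of length at most zero in $N$. So the walk lies in $N-[c]$, and the claim follows.

If $[c]$ is inner, the induction hypothesis applies to the split network. Arcs leaving $s$ satisfy $L(c)\ge\ell(c)=D(c)$ by (A1). This proves (a).

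*Absorbing a vertex.* Let $C$ be a mixed circuit of $G_k(L)$. If $C$ is a loop $[b]$, then $b$ is a mixed walk with $\ell(b)\le T[b]\le k$. Otherwise, discard the loops at $r$, and let $a$ be a shortest arc leaving $s$. Say that $a$ is red, and put
$$x=a^+,\qquad \mu=\ell(a),\qquad \lambda=\min\{d(x'),k+1\}.$$
By (a), $L(x)\ge\mu$ and $L(x')\ge\lambda$. If $\lambda+\mu\le k$, let $P$ be a valid path from $s$ to $x'$ of length $\lambda$. If $P$ begins with a blue arc, then $P\circ a'$ proves (b). So assume that $P$, if defined, begins with a red arc.

Delete $[a]$. Move the tail of every other arc which leaves $x$ or $x'$ to $s$, color this arc red, and move the head of its complement to $t$. Then delete $x$ and $x'$. Put $\pi(b)=\mu$ if the original tail of $b$ is $x$, $\pi(b)=\lambda$ if it is $x'$, and $\pi(b)=0$ otherwise. Give $b$ the length $\ell(b)+\pi(b)+\pi(b')$ and the label $L(b)+\pi(b')$.

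This preserves $T$ and the labels of the remaining inner nodes. It preserves (A1), since $L(x)\ge\mu$ and $L(x')\ge\lambda$. In the level graphs, we have identified $[x]$ with $r$ and deleted at most one loop, so (A2) holds too. Following $C$ from its blue end until it first reaches $[x]$ or $r$ gives a mixed circuit of level $k$.

By induction, the new network has a mixed valid walk of length at most $k$ which begins with a blue arc. Let $R$ be the same sequence of arcs in $N$. If $R$ ends at $t$, we are done. If it ends at $x'$, then $\ell(R)+\mu\le k$, and we take $R\circ a'$.

It remains that $R$ ends at $x$ and $\ell(R)+\lambda\le k$. Since $\ell(R)\ge\mu$, the path $P$ is defined. Follow $R$ to its first node $y\ne s$ such that $y$ or $y'$ lies on $P$. This part of $R$ shares no edge with $P$, because their first arcs differ in color.

- If $y'$ lies on $P$, continue along the complement of the part of $P$ from $s$ to $y'$. This adds at most $\lambda$.
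- Otherwise, continue along $P$ from $y$ to $x'$ and then along $a'$. The omitted part of $P$ has length at least $\mu$, so this also adds at most $\lambda$.

Either walk is valid and mixed, and has length at most $k$. ■

*Proof of Theorem 2.1.* The first assertion is Lemma 2.3. As Lemma 2.4 holds for all split networks, the claim in its proof gives $L(c)\ge D(c)$ whenever $c^-\ne s$. For $c^-=s$, this is (A1). ■

## 3. A DECREMENTAL BNS ALGORITHM

In Sections 3–5, all lengths are positive integers, and $h\ge1$ is an integer. An arc is **exact** if $L(a)=D(a)$. We put
$$W(a):=2L(a)-\ell(a),\qquad w(a):=2D(a)-\ell(a),$$
so that $W(a)+W(a')=2T[a]$. Let $K_k$ be the set of arcs with $w(a)\le k$ or $\tau[a]\le k$. Every arc with $D(a)\le h$ belongs to $K_{2h}$.

We use two deterministic data structures for an undirected graph of size $O(m)$ under edge insertions and deletions. Loops are ignored, and parallel edges are subdivided.

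- Holm, Rotenberg, and Thorup [14] find a cut edge in the component of a given vertex, or report that there is none. Updates and queries take $O(\log^3m)$ amortized time (in fact, somewhat less).
- Holm, de Lichtenberg, and Thorup [13] maintain connectivity in $O(\log^2m)$ and a minimum spanning forest in $O(\log^4m)$ amortized time.

Our algorithm keeps integer labels with $\ell\le L\le D$. It starts with $L=\ell$ and calls *RAISE* at the beginning and after every update. Put $H:=2h+1$.

**Procedure 1. Repairing Lower Bounds**

```
procedure RAISE;
begin
loop
(1) if some arc a with L(a) ≤ H is not supported then
      L(a) := L(a) + 1
(2) else if some G_k(L) with k ≤ H has a cut edge then
      choose the smallest such k;
      choose a cut edge [a] of G_k(L), named so that L(a) ≤ L(a');
      L(a') := L(a') + 1
    else return
    fi
od
end.
```

A cut edge shows that one of its two labels is too small. The next lemma tells us which.

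**Lemma 3.1.** *Let $L$ be integral with $\ell\le L\le D$, and let $k\ge0$ be an integer. Suppose that all arcs with $L(a)\le k$ are supported and that no $G_j(L)$ with $j<k$ has a cut edge. Then every arc $c$ with $W(c)\le k$ or $T[c]<k$ is exact.*

*Proof.* We use induction on $k$. For $k=0$, there is no such arc. Let $S$ consist of $c$ and all arcs with $W(a)<k$ or $T[a]<k$. Let $L^*$ equal $L$ on $S$ and $\infty$ elsewhere. By Theorem 2.1, it suffices to show that $L^*$ is admissible.

Since $W(a)+W(a')=2T[a]$, both arcs of an edge lie in $S$ exactly if $T[a]<k$. This gives (A2).

For (A1), let $a\in S$ with $a^-\ne s$. Since $L(a)\le\min\{W(a),T[a]\}\le k$, some arc $b$ entering $a^-$ has $L(b)+\ell(a)\le L(a)$. We show that $b\in S$. If $W(a)\le k$, this follows from $W(b)<W(a)$.

Otherwise, $T[a]<k$ and $W(a')<k$. By induction, $a'$ is exact. Let $P$ be a valid walk from $s$ of length $L(a')$ which ends with $a'$. If $P$ contains $b$, then $W(b)\le w(b)\le w(a')<k$. If not, $P\circ b'$ is valid. Then $L(b')\le D(b')\le L(a')+\ell(b)$, whence $T[b]\le T[a]<k$. ■

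The labels also survive an **augmentation** along a minimum valid $st$-path $P$. This operation deletes the edges of $P$ at $r$. It replaces each arc $c$ of the other edges of $P$ by its reverse $\bar c$, of the same length. The following argument is that of Hopcroft and Karp [15], applied to arc labels.

**Lemma 3.2.** *Let $\tilde D$ denote the labeling $D$ after such an augmentation. Then $\tilde D(c)\ge D(c)$ for unchanged arcs, and $\tilde D(\bar c)\ge D(c)+\ell(c)$ for reversed arcs.*

*Proof.* Assume that the new label is finite. In the new network without the edge in question, let $Q$ be a minimum valid path to the tail of $c$ or $\bar c$, respectively. In both cases, $J=(P\triangle Q)\setminus\{[c]\}$ has the boundary $\chi(c^-)+3\chi(t)$ in the old network. By Lemma 2.2, it contains edge-disjoint valid walks from $s$ to $t$ and to $c^-$. Hence,
$$\ell(J)\ge\ell(P)+D(c)-\ell(c).$$
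On the other hand, $\ell(J)\le\ell(P)+\ell(Q)$, and $\ell(J)\le\ell(P)+\ell(Q)-\ell(c)$ if $c$ is reversed. The new label is $\ell(Q)+\ell(c)$. ■

We therefore let $\bar c$ inherit the label of $c$.

**Theorem 3.3.** *Let the lengths be positive integers. Consider any sequence of edge deletions and of augmentations along given minimum valid $st$-paths of length at most $h$. After each call of RAISE, every arc with $W(a)\le2h$ or $T[a]\le2h$ is exact, and*
$$\min\{L(v),h+1\}=\min\{d(v),h+1\}$$
*for all nodes $v$. The total time, including initialization, is $O(mh\log^3m)$.*

*Proof.* Deletions do not decrease $D$. By Lemma 3.2, augmentations also preserve $L\le D$. In step (1), we have $L(a)<L(a^-)+\ell(a)\le D(a)$.

In step (2), the minimality of $k$ gives $T[a]=k$. Thus, $W(a)\le k$, and $a$ is exact by Lemma 3.1. The graph $G_k(D)$ is contained in $G_k(L)$ and has no cut edge, so it does not contain $[a]$. Hence, $\tau[a]>T[a]$, that is, $D(a')>L(a')$. Therefore, $L\le D$ holds throughout. When the procedure returns, Lemma 3.1 with $k=H$ gives the assertions on the labels.

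Only labels of size at most $H$ are raised, so there are $O(mh)$ raises. Both arcs of an edge on an augmenting path have $D$-labels at most $h$. By Lemma 3.2, every edge is therefore reversed at most $h$ times.

For step (1), each node keeps its entering arcs in a heap ordered by $L$. It keeps its leaving arcs with $L\le H$ in a heap ordered by $L-\ell$. Comparing the two minima reveals an unsupported arc. We maintain the list of nodes where this happens, at a cost of $O(\log m)$ per change.

For step (2), we store each of $G_1(L),\dots,G_H(L)$ in the structure of [14]. These graphs only lose edges, since a reversal does not alter an underlying edge. We also keep a heap of pairs $(k,z)$, ordered by $k$, such that every component of $G_k(L)$ with a cut edge contains a listed vertex $z$. Initially, all pairs are listed. When an edge leaves $G_k(L)$, we list its two ends. Step (2) queries the first pair and discards it if no cut edge is found. Altogether, there are $O(mh)$ operations on these structures. ■

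As an example, take an arc $a=sx$ and an arc $b=xx'$ of length 1, two arcs $p,q$ from $s$ to $x'$ of lengths 2 and 5, and their complements. The edges $[a],[b],[p]$ have $\tau=3$, and $\tau[q]=6$. Now delete $[p]$. The label $L(a')=3$ is still supported, but only through the invalid walk $a,b,a'$. However, $[a]$ has become a cut edge of $G_3(L)$. Step (2) raises $L(a')$ to 6, where $[a]$ and $[q]$ form a circuit. This is the new distance of $t$.

## 4. AN INCREMENTAL BNS ALGORITHM

Under insertions, we keep upper bounds $L\ge D$. We start without arcs, give every new arc the label $\infty$, and call *LOWER* after every insertion. Its two steps resemble those of the static algorithm in [21].

An **entrance** of a component $X$ of $G_k(L)$ is an arc $g$ with head in $X$ such that
$$T[g]>k\qquad\text{and}\qquad L(g)+L((g^+)')\le k.$$
If $L$ satisfies (A1) and $X$ has an entrance, then
$$L(v)+L(v')\le k\quad\text{for all }[v]\in X.\tag{$*$}$$
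For $[g^+]$, this follows from the definition. For an end of an edge of $X$, it follows from (A1).

**Procedure 2. Repairing Upper Bounds**

```
procedure LOWER;
begin
for k := 1 to 2h do
(1) for all a with 2L(a⁻) + ℓ(a) = k and W(a') ≥ k do
      L(a) := min{L(a), L(a⁻) + ℓ(a)}
    od;
(2) while a component of G_k(L) has an entrance g, and contains r
          or has another entrance f with L(f) ≤ L(g) do
      L(g') := k + ℓ(g) − L(g)
    od
od
end.
```

**Lemma 4.1.** *If $D(b)+d((b^+)')\le k$, then $b\in K_k$.*

*Proof.* Let $Q$ be a minimum valid path to $(b^+)'$. If $Q$ contains $b$, then $2D(b)\le k$. Otherwise, $Q\circ b'$ is valid, and $\tau[b]\le k$. ■

The next lemma corresponds to the uniqueness of the base of a blossom [26]. We derive it from Lemma 2.4.

**Lemma 4.2.** *Let $g$ be an entrance of a component $X$ of $G_k(D)$. Then $r\notin X$, and $D(g)<D(f)$ for every other arc $f$ with head in $X$.*

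*Proof.* Form a network from $X$ and $r$, with the labels $D$. For every arc $f$ with head in $X-r$, $D(f)<\infty$, and $\tau[f]>k$, add an arc $\mathrm{new}(f)$ from $s$ to $f^+$ with length and label $D(f)$. Give its complement the label $k$ if $f$ is an entrance, and $\infty$ otherwise. No entrance has head $t$, since such arcs satisfy $\tau[f]=D(f)$.

Inner node labels are unchanged, and (A1) holds. Condition (A2) holds if $r\in X$ or if there are two entrances. Suppose that the lemma fails.

If $r\in X$, color the old arcs leaving $s$ red and the new ones blue.

If $r\notin X$, choose an arc $f_0\ne g$ with head in $X$ and minimum $D$-label. A minimum valid walk $P$ ending with $f_0$ meets $X$ only in its last node. Thus, $\tau[f_0]>k$, and $f_0$ is a second entrance by $(*)$. Color $\mathrm{new}(f_0)$ red and the other new arcs leaving $s$ blue.

In both cases, there is a mixed circuit of level $k$. Lemma 2.4 gives a valid walk of length at most $k$ which begins with a red arc and ends with the complement of a blue arc $\mathrm{new}(f)$. Replace its last arc by $f'$, and in the second case replace its first arc by $P$. The resulting walk in $N$ is valid: $P$ uses no edge of $X$, and $f$ belongs neither to $P$ nor to an edge of $X$. Hence, $D(f')\le k-D(f)+\ell(f)$, contradicting $\tau[f]>k$. ■

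**Theorem 4.3.** *Let the lengths be positive integers. Under any sequence of edge insertions, we have $L\ge D$, and all arcs of $K_{2h}$ are exact after each call of LOWER. In particular, $\min\{L(v),h+1\}=\min\{d(v),h+1\}$ for all $v$. The total time is $O(mh\,\alpha(m,n))$.*

*Proof.* Both steps preserve (A1). Assume that $L\ge D$ and that $K_{k-1}$ is exact when stage $k$ begins. We show that this stage preserves $L\ge D$ and makes $K_k$ exact.

Consider an arc $a$ treated in step (1). If a minimum valid path to $a^-$ contained $a'$, then $w(a')<k$, and hence $W(a')<k$. So the path can be continued by $a$, and the new label is at least $D(a)$.

Conversely, let $w(a)=k$ and $a\notin K_{k-1}$. Then $w(a')\ge k$, so a minimum valid path to $a^-$ avoids $a'$, and $D(a)=d(a^-)+\ell(a)$. The last arc of that path, if any, has $w<k$ and is exact. Thus, step (1) treats $a$. Afterward, all arcs with $w\le k$ are exact.

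In step (2), the entrance $g$ is exact. Otherwise, $D(g)+d((g^+)')\le k-1$, and $g\in K_{k-1}$ by Lemma 4.1. Since $G_k(L)\subseteq G_k(D)$, Lemma 4.2 excludes $\tau[g]>k$. Hence, the new label of $g'$ is at least $D(g')$.

Now suppose that some edge of $G_k(D)$ is missing from $G_k(L)$ when step (2) ends. A missing edge has $\tau=k$. One of its arcs is inexact and has $w>k$. The other is exact and has $w<k$, and we call it **forward**.

We claim that *a forward arc $f$ is an entrance unless a forward arc with larger $w$ leaves $y=f^+$.* Indeed, $D(f)+d(y')\le\tau[f]=k$, so $f$ is an entrance if $L(y')=d(y')$. Otherwise, the last arc $b$ of a minimum valid path to $y'$ is inexact. Since $D(b)+d(y)\le k$, it belongs to $K_k$. Therefore, $[b]$ is missing and $b'$ is forward. Finally, $w(b)<w(f')$ gives $w(b')>w(f)$.

Take a forward arc $a$ with maximum $w$. It is an entrance of a component $X$ of $G_k(L)$. As step (2) has ended, $X$ does not contain $r$ and has no other entrance. The edge $[a]$ lies on a circuit of $G_k(D)$. So either $a^-$ is in $X$, or another missing edge has an end in $X$. By the claim, some forward arc $f$ has its tail in $X$ in either case.

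Let $f_0$ be an arc with head in $X$ and minimum $D$-label. Then $w(f_0)<w(f)\le w(a)$, so $f_0$ is exact and differs from $a$. Its tail is outside $X$, whence $T[f_0]>k$. By $(*)$, it is a second entrance, a contradiction. Thus, $G_k(L)=G_k(D)$, and $K_k$ is exact.

For the time bound, note that all assigned labels are at most $2h$. Each label therefore changes $O(h)$ times, and we can afford to scan the arcs at $[v]$ whenever $L(v)$ falls.

For step (1), we put $a$ into bucket $2L(a^-)+\ell(a)$ when it is inserted or when $L(a^-)$ falls. An arc whose label falls in stage $k$ has $w\ge k$, so this bucket is still to come. One test per bucket suffices, since $W(a')$ never increases.

For step (2), every level has its own DSU structure [25], with a list of entrances for each component and a queue of the components which have changed. An arc is listed at level $k$ when $L(g)+L((g^+)')\le k$ first holds. It is discarded when it is next inspected with $T[g]\le k$. To perform step (2), it suffices to inspect two entrances of a component. Each arc causes $O(1)$ amortized DSU operations per level. ■

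## 5. PATH EXPANSION

In [7], paths are recovered from props and petals. We instead maintain a sparse subnetwork with the right distances, using two forests as in Nagamochi and Ibaraki [22]. Izumi, Kitamura, and Yamaguchi [17] also build on sparse certificates obtained from alternating distances, in a static setting.

**Theorem 5.1.** *In Theorems 3.3 and 4.3, at a total update time of $O(mh\log^4m)$, a minimum valid path to any node $v$ with $d(v)\le h$ can be reported in $O(n\log n)$ time.*

*Proof.* Put $K=K_{2h}$. After either procedure, $K$ is exact and equals the set of arcs with $W\le2h$ or $T\le2h$. For each node, we maintain an entering arc of $K$ with minimum label, if there is one. We also maintain a minimum spanning forest $F_1$ of $G_{2h}(L)$ with weights $T$, and a minimum spanning forest $F_2$ of $G_{2h}(L)-F_1$. Ties are broken by a fixed order. Every change of a label causes $O(1)$ forest updates.

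The chosen arcs and the two forests define a subnetwork $N_0$ with at most $2n$ edges. Label its arcs by $D$ if they are in $K$, and by $\infty$ otherwise. We check that this labeling is admissible.

Let $a\in K$ with $a^-\ne s$, and let $b$ be the last arc of a minimum valid path to $a^-$. If $w(a)\le2h$, then $w(b)<2h$. If $\tau[a]\le2h$, then $D(b)+d((b^+)')\le\tau[a]$, and Lemma 4.1 applies. So $b\in K$, and the arc chosen at $a^-$ has the label $d(a^-)$. This gives (A1).

For $k\le2h$, every nonempty cut of $G_k(D)$ has at least two edges. One of them lies in $F_1$. If only one does, another lies in $F_2$. This gives (A2).

By Theorem 2.1, the distance of $v$ in $N_0$ is $d(v)$. Add a new source $\sigma$, arcs $\sigma s$ and $v\sigma'$ of length zero, and their complements. The algorithm of [9] finds a minimum valid source-sink path for nonnegative symmetric lengths in $O(m\log n)$ time. Here, it takes $O(n\log n)$ time and returns the desired path or its complement. ■

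## 6. NETWORKS WITHOUT VALID CYCLES

In acyclic digraphs, single-source reachability under deletions takes linear total time [16]. The corresponding balanced networks are those without valid cycles, studied by Babenko [3]. They may contain directed cycles and deeply nested blossoms.

Here, Theorem 2.1 applies with all lengths zero. We use the labels $0$ (**live**) and $\infty$ (**dead**), so that $G=G_0(L)$ consists of the edges with two live arcs. Initially, all arcs are live and only $r$ is marked. We call *PRUNE* at the beginning and after each deletion.

**Procedure 3. Reachability under Deletions**

```
procedure PRUNE;
begin
loop
(1) if some live arc is not supported then kill it
(2) else if G has a cut edge e then
      choose a component X of G − e which contains an end of e
        and no marked vertex;
      let c be the arc of e whose tail is in X;
      kill c and mark [c⁻]
    else return
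    fi
od
end.
```

**Theorem 6.1.** *If $N$ has no valid cycle, the set of nodes reachable from $s$ by valid paths can be maintained under edge deletions in total time $O(m\log^3m)$.*

*Proof.* Every component of $G$ contains at most one marked vertex. Indeed, components only split, and a new mark goes to a new component which has none. Hence, $X$ exists in step (2).

We show that no arc with $D=0$ is killed. This is clear for step (1). In step (2), suppose that a valid walk from $s$ ends with $c$. All its arcs are live. Since $r\notin X$, it enters $X$ by an arc $g$, and $[g]\ne e$ by validity. Then $[g]$ is not in $G$, so $g'$ is dead.

The vertex $[g^+]\in X$ is incident with an edge of $G$. As all live arcs are supported, both of its nodes have a live entering arc. They had one at all earlier times as well. Thus, $g'$ was killed in step (2), which marked $[g^+]$. This contradicts the choice of $X$.

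When *PRUNE* returns, $L$ is admissible and $L\le D$. By Theorem 2.1, $L=D$.

Step (1) needs one counter per node. Cut edges are found as in Theorem 3.3. To choose $X$, we maintain connectivity in a copy of $G$ in which all marked vertices are joined to $r$. There are $O(m)$ operations in total. ■

## 7. MATCHING AND PARITY PROBLEMS

In the first two corollaries, $\Gamma$ is an undirected graph with $n$ vertices, and $m\ge n$ bounds its number of edges.

Given a matching $M$ of $\Gamma$, take nodes $v,v'$ for every vertex $v$. An edge $uv\notin M$ gives the arcs $uv'$ and $vu'$. An edge $uv\in M$ gives $u'v$ and $v'u$. An exposed vertex $v$ gives $sv$ and $v't$. The only arc entering $v$ is the complement of the only arc leaving $v'$. Hence, valid paths from $s$ to $v$ correspond to even alternating paths from an exposed vertex to $v$. Likewise, valid $st$-paths correspond to augmenting paths, and valid cycles exist exactly if alternating cycles do. With unit lengths and $h=O(n)$, we obtain:

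**Corollary 7.1.** *The length of a shortest augmenting path, and the lengths of the shortest even alternating paths from the exposed vertices to all vertices, can be maintained in total time $O(mn\log^3m)$ under deletions of edges outside $M$ and augmentations along given shortest paths. For fixed $M$, they can be maintained under insertions in total time $O(mn\,\alpha(m,n))$.*

If $M$ is maximum, the vertices at finite distance are those missed by some maximum matching. They determine the Gallai–Edmonds decomposition. If $M$ also has no alternating cycle, Theorem 6.1 maintains this set under deletions outside $M$ in total time $O(m\log^3m)$.

**Corollary 7.2.** *For a fixed vertex $z$ of an unweighted graph $\Gamma$, the lengths of the shortest odd and the shortest even simple paths from $z$ to all vertices can be maintained under arbitrary edge deletions in total time $O(mn\log^3m)$, or under insertions in total time $O(mn\,\alpha(m,n))$.*

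*Proof.* We use Edmonds' reduction (see [11]). Take two copies of $\Gamma$, match the two copies $v_1,v_2$ of every vertex, and delete $z_2$. Simple $zv$-paths with $k$ edges correspond to alternating paths with $2k$ edges from $z_1$. These end at $v_2$ for odd $k$ and at $v_1$ for even $k$. No update touches the matching. ■

**Corollary 7.3.** *For real lengths in $[1,U]$ and $0<\varepsilon\le1$, all distances of a balanced network can be maintained within a factor $1+\varepsilon$, under deletions or under insertions, in total time $O(mn\,\varepsilon^{-1}\log(nU)\log^3m)$.*

*Proof.* We use the standard rounding. For each power of two $\Delta$ in $[1,nU]$, take the lengths $\lceil n\ell(a)/(\varepsilon\Delta)\rceil$ and $h=\lceil2n/\varepsilon\rceil+n$. Multiply the distances which do not exceed $h$ by $\varepsilon\Delta/n$, and report the smallest result. No result is below $d(v)$. A path has fewer than $n$ arcs, so the scale with $\Delta\le d(v)<2\Delta$ gives at most $d(v)+\varepsilon\Delta$. ■

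Henzinger, Krinninger, Nanongkai, and Saranurak [12] consider one exact distance in an unweighted graph under deletions only or insertions only. They show that total update time $O(n^{3-\varepsilon})$ with query time $O(n^{2-\varepsilon})$, for any fixed $\varepsilon>0$, would refute the online matrix-vector conjecture. A digraph together with a disjoint reversed copy is a balanced network with the same distances. Under that conjecture, the exponent in Theorems 3.3 and 4.3 is therefore optimal for $m=\Theta(n^2)$ and $h=n$.

## SUMMARY

If no valid cycle has length zero, valid distances differ from ordinary ones by one condition: The level graphs have no cut edges. For positive integer lengths, this gives a BNS which only raises labels, and which never shrinks or expands a blossom. As in the distance-directed flow algorithms of Ahuja and Orlin [1], the labels persist through minimum augmentations. For unit lengths, the amortized cost of a deletion falls from order $m$ to $O(n\log^3m)$. It falls to $O(h\log^3m)$ if only distances up to $h$ are needed.

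The results have the following limits. Insertions cannot be mixed with deletions. Deleting a matching edge while keeping its ends creates new source arcs and is not covered. Reporting a path takes $O(n\log n)$ time, even if the path is short. We do not improve the bounds for static maximum matching, and for sparse networks with $h=n$ we gain nothing over repeated searches. It remains open whether valid reachability under deletions can be maintained in nearly linear total time when valid cycles are present.
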